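\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Parsing Stochastic And-Or Grammars: A Direct Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic And-Or grammars (AOG) describe how patterns such as sentences,
images and events are assembled from parts. Tu proved that parsing with them
is NP-hard by reducing 3SAT to a grammar outside the formalism and then
appealing to a grammar conversion. In this paper we reduce 3SAT directly to a
legal AOG of depth three, without parameters or recursion, whose parses
correspond one-to-one to the satisfying assignments. No conversion or
intermediate problem is needed. We also show that if one-bit parameters are
used, the whole reduction is a single And-rule.
\end{abstract}

\section{Introduction}

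Context-free grammars of strings can be parsed in polynomial time because
every constituent occupies an interval of the input. Stochastic And-Or
grammars (AOG), which originate in computer vision \cite{zhu}, allow parts to
be combined in ways other than concatenation, so a constituent may be any
subset of the input. Tu \cite{tu} defined stochastic context-free AOGs for
arbitrary types of data and proved that parsing with them is NP-hard
\cite[Theorem~1]{tu}.

In Tu's reduction from 3SAT, the data sample is the set of clauses, and a true
literal may either generate or omit each clause that contains it. Omission
requires empty productions, and rare literals give And-rules with fewer than
two children. The definition of an AOG permits neither. The proof therefore
relies on normal form conversions for context-free grammars \cite{lange},
whose extension to this case is asserted but not carried out. The step needs
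some care, since a rule with $m$ optional children expands into $2^m-1$
alternatives unless it is binarized first.

The first contribution of this paper is \emph{a reduction that needs no
conversion}. We take the occurrences of literals as the data sample. The
variables generate the false occurrences, and each clause generates whatever
remains of it. Because an AOG node always generates something, every clause
must retain a true literal. The absence of empty productions, which was the
obstacle in the original proof, is thus what enforces the clauses. Like the
original, the reduction uses no parameters, no recursion and no repeated
terminals in the sample, and it also proves the hardness of computing marginal
probabilities.

The second contribution is \emph{a reduction with only one rule}. It uses the
parameters that the definition provides and gives a still shorter proof of the
theorem as stated in \cite{tu}. The only result that either proof cites is the
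NP-hardness of 3SAT.

\section{Stochastic And-Or Grammars}

We recall the definitions from \cite{tu}. A \emph{stochastic context-free AOG}
has terminal nodes, And-nodes and Or-nodes, and one of its nonterminal nodes
is the start symbol $S$. Every instance of a node carries a parameter. There
are two kinds of rules.
\begin{itemize}
\item Each And-node $A$ heads a single And-rule $A\to\{v_1,\ldots,v_r\}$ with
$r\ge2$. The parameters of the children must satisfy a relation
$t(\theta_1,\ldots,\theta_r)$, and $A$ receives the parameter
$f(\theta_1,\ldots,\theta_r)$. Both $t$ and $f$ are part of the rule and are
computable in time polynomial in $r$ and the parameter size.
\item Each Or-node $O$ heads Or-rules $O\to v_1\mid\cdots\mid v_s$, each with
a probability. The node $O$ has the same parameter as the child it selects.
\end{itemize}

A \emph{data sample} $X$ is a set of distinct terminal instances. A
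\emph{parse} of $X$ is a tree rooted at $S$ in which every And-node is
expanded by its And-rule, every Or-node is expanded by one of its Or-rules,
and the leaves are the members of $X$, each appearing once. Its probability is
the product of the probabilities of the Or-rules applied in it.

We call an AOG \emph{parameter-free} if all its parameters are null and all
its relations are always true. A terminal node then has only one instance, and
we identify the two. The \emph{depth} of a non-recursive AOG is the largest
number of rule applications on a path from $S$ to a terminal node.

\subsection{Related Models and Reductions}

Parameter-free AOGs are close to grammars that ignore word order, for which
several hardness proofs are known. Barton \cite{barton} reduced vertex cover
to recognition with unordered context-free grammars, and Brew \cite{brew}
reduced three-dimensional matching to generation from a bag of words.
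Kopczy\'nski \cite[Proposition~5.11]{kop} reduced Hamiltonian circuit to
membership for commutative regular grammars. Boneva et al.\
\cite[Theorem~1]{boneva} reduced 1-in-3 SAT to membership for unordered
regular expressions with optional parts. Some of these arguments, notably
Kopczy\'nski's, are short and can be adapted to AOGs. Each, however, starts
from a problem whose own hardness takes a further reduction from
satisfiability, whereas each proof below is the entire route from 3SAT.

Parameter-free AOGs can also be read as arithmetic circuits. Chen and Fu
\cite{cf1} showed that it is NP-hard to detect a multilinear monomial in a
product of sums of products, which is the shape of our grammar. Their
reduction first bounds the number of occurrences of each variable and then
distinguishes cases by the signs of the occurrences.

The closest antecedent of our first construction is the textbook reduction of
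satisfiability to exact cover \cite{lp}. From it we take the idea that a truth
value covers the occurrences it falsifies. That reduction also has marker
elements for the variables and clauses, and filler sets for surplus true
occurrences. Here the root And-rule does the work of the markers, and the
fillers are avoided by the familiar device of listing the at most seven ways
to satisfy a clause. As in \cite{tu}, each variable is a two-way Or-node below
the root.

\subsection{Inference}

Given an AOG and a data sample $X$, the \emph{parsing problem} asks for a
parse of $X$ of maximum probability, or a report that there is none. The
\emph{marginal probability} of $X$ is the total probability of its parses. We
treat parsing in the next section and leave marginal probabilities to
\ref{app:marginal}.

We use the following form of Cook's theorem \cite{cook,karp}: it is NP-hard to
decide whether a nonempty set of clauses, each a set of one to three literals,
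has a satisfying assignment. This is the problem 3SAT.

\section{Computational Complexity of Parsing}

\begin{theorem}\label{thm}
Parsing with stochastic context-free AOGs is NP-hard. This holds even for
parameter-free, non-recursive AOGs of depth at most three.
\end{theorem}

\subsection{Reduction without Parameters}\label{sec:free}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $\varphi$ be an instance of 3SAT. By adding the clause $x\lor\bar x$ for
each variable $x$, we may assume that every literal occurs in $\varphi$.

The terminal nodes are the \emph{occurrences} $(c,\ell)$, where $\ell$ is a
literal of a clause $c$, and the data sample $X$ consists of all of them. Let
$X_\ell$ be the set of occurrences of literal $\ell$, and $X_c$ the set of
occurrences in clause $c$. For nonempty $Y\subseteq X$, let $[Y]$ denote a
node that generates exactly $Y$: the terminal itself if $|Y|=1$, and otherwise
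an And-node with the rule $[Y]\to Y$. The start symbol $S$ is an And-node
whose children are the Or-nodes
\begin{align*}
O_x &\to [X_x] \mid [X_{\bar x}]
  &&\text{for each variable } x,\\
O_c &\to [Y] \quad (\emptyset\ne Y\subseteq X_c)
  &&\text{for each clause } c,
\end{align*}
with uniform probabilities. We create only the nodes $[Y]$ named here, two per
variable and at most seven per clause, so the construction takes polynomial
time. Every And-rule has at least two children.

A parse of $X$ is a choice of one set at each Or-node such that the chosen
sets partition $X$. Read the choice of $X_\ell$ at a variable node as making
$\ell$ false. The choices at the variable nodes then amount to a truth
assignment, and they cover each false occurrence once and no true occurrence.
The partition is completed exactly when every $O_c$ chooses the set of true
occurrences in $c$, since no other clause node can generate them. The node
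$O_c$ has one rule for this set if it is nonempty, and none otherwise. Hence
the parses of $X$ correspond one-to-one to the satisfying assignments of
$\varphi$, and $X$ has a most likely parse if and only if $\varphi$ is
satisfiable.
\end{proof}

Consider for example $(x\lor y)\land(\bar x\lor y)\land(x\lor\bar y)$, in
which every literal already occurs. If the occurrences are numbered
$1,\ldots,6$ from left to right, the children of $S$ are
\begin{gather*}
O_x\to[1,5]\mid 3,\qquad O_y\to[2,4]\mid 6,\\
O_{c_1}\to 1\mid 2\mid[1,2],\qquad
O_{c_2}\to 3\mid 4\mid[3,4],\qquad
O_{c_3}\to 5\mid 6\mid[5,6].
\end{gather*}
Making both variables true gives the parse $\{3\},\{6\},\{1,2\},\{4\},\{5\}$.
Making $x$ true and $y$ false uses up $\{3\}$ and $\{2,4\}$, which leaves
nothing for $O_{c_2}$.

\subsection{Reduction with a Single Rule}

The theorem in \cite{tu} is the first sentence of Theorem~\ref{thm}, which
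places no restriction on parameters. For that statement, a parse can serve as
the truth assignment without any Or-nodes.

\begin{proof}[Second proof of the first sentence of Theorem \ref{thm}]
Let $\varphi$ be an instance of 3SAT with $n$ variables. Take terminal nodes
$a_1,\ldots,a_n$, and let $X$ contain two instances of each, with parameters
$0$ and $1$. The only rule is
\[
S\to\{a_1,\ldots,a_n,a_1,\ldots,a_n\},\qquad
t(\theta_1,\ldots,\theta_{2n})=\varphi(\theta_1,\ldots,\theta_n),
\]
with $f$ returning null. Since $\varphi$ has $O(n^3)$ clauses, $t$ is
computable in time polynomial in $n$. A parse puts one instance of each $a_i$
in position $i$ and the other in position $n+i$, subject only to the first $n$
bits satisfying $\varphi$. So $X$ has a parse if and only if $\varphi$ is
satisfiable.
\end{proof}

This rule repeats child nodes, as the embedding of string grammars in
\cite{tu} does for a rule $A\to BB$. If distinct children are preferred,
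replace the second $a_i$ by an Or-node whose only child is $a_i$. The second
proof also requires that a relation can be specified by a Boolean formula,
which is the case when relations are given as programs or circuits. The first
proof does not depend on how relations are specified.

\section{Conclusion}

We have proved that parsing with stochastic AOGs is NP-hard by one direct
reduction from 3SAT. Taking literal occurrences as terminals removes the empty
productions and the grammar conversion from the original proof, and a single
correspondence replaces its two separate directions. With one-bit parameters,
one And-rule suffices.

\begin{thebibliography}{99}

\bibitem{zhu} S.-C. Zhu and D. Mumford. A stochastic grammar of images.
\emph{Foundations and Trends in Computer Graphics and Vision},
2(4):259--362, 2006.

\bibitem{tu} K. Tu. Stochastic And-Or grammars: A unified framework and logic
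perspective. arXiv:1506.00858, 2015.

\bibitem{lange} M. Lange and H. Lei\ss. To CNF or not to CNF? An efficient yet
presentable version of the CYK algorithm. \emph{Informatica Didactica}, 8,
2009.

\bibitem{barton} G. E. Barton, Jr. On the complexity of ID/LP parsing.
\emph{Computational Linguistics}, 11(4):205--218, 1985.

\bibitem{brew} C. Brew. Letting the cat out of the bag: Generation for
shake-and-bake MT. In \emph{COLING}, 1992.

\bibitem{kop} E. Kopczy\'nski. Complexity of problems of commutative grammars.
\emph{Logical Methods in Computer Science}, 11(1), 2015. arXiv:1501.04245.

\bibitem{boneva} I. Boneva, R. Ciucanu, and S. Staworko. Schemas for unordered
XML on a DIME. arXiv:1311.7307, 2013.

\bibitem{cf1} Z. Chen and B. Fu. The complexity of testing monomials in
multivariate polynomials. arXiv:1007.2673, 2010.

\bibitem{lp} H. R. Lewis and C. H. Papadimitriou. \emph{Elements of the Theory
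of Computation}. Prentice Hall, second edition, 1998.

\bibitem{cook} S. A. Cook. The complexity of theorem-proving procedures. In
\emph{STOC}, pages 151--158, 1971.

\bibitem{karp} R. M. Karp. Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{valiant} L. G. Valiant. The complexity of enumeration and reliability
problems. \emph{SIAM Journal on Computing}, 8(3):410--421, 1979.

\bibitem{cf2} Z. Chen and B. Fu. Approximating multilinear monomial
coefficients and maximum multilinear monomials in multivariate polynomials.
arXiv:1007.2678, 2010.

\end{thebibliography}

\appendix
\gdef\thesection{Appendix \Alph{section}}

\section{Complexity of Marginal Inference}\label{app:marginal}

Tu also noted that computing the marginal probability is NP-hard. The grammar
of section~\ref{sec:free} gives this result and its counting version. For the
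latter we use Valiant's theorem \cite{valiant} that counting the satisfying
assignments of a set of clauses is \#P-hard under polynomial-time Turing
reductions, already with two literals per clause.

\begin{proposition}
Computing the marginal probability of a data sample is NP-hard and \#P-hard,
even for parameter-free, non-recursive AOGs of depth at most three.
\end{proposition}

\begin{proof}
Let $\varphi$ have $n$ variables and $s$ satisfying assignments. Adding the
clauses $x\lor\bar x$ changes neither number. In the grammar of
section~\ref{sec:free}, the sample $X$ has exactly $s$ parses, and each of
them expands every Or-node once. The marginal probability of $X$ is therefore
\[
\frac{s}{2^n\prod_c\bigl(2^{|c|}-1\bigr)},
\]
where $c$ ranges over all clauses, including the added ones. The denominator
is computable in polynomial time, so $s$ can be recovered from the marginal
probability in polynomial time.
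\end{proof}

The \#P-hardness can also be derived from the work of Chen and Fu on
coefficients of multilinear monomials \cite[Corollary~7]{cf2}, which goes
through the permanent.

\end{document}
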